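\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\veps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\Restart}{Restart}
\DeclareMathOperator{\LREG}{LREG}
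\DeclareMathOperator*{\argmin}{argmin}
\setlist[enumerate]{label=\textup{(\alph*)}}

\title{A lifted Bregman extragradient method with optimal rates for weakly sharp bilevel variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone bilevel variational inequalities whose lower-level solution set is weakly sharp of order $\M\ge1$. The main theorem of Chen, Hori and Fukuda bounds the absolute optimality gap by $\OO(k^{-1/(\M+1)})$, and later work brings the exponent arbitrarily close to $1/\M$. We introduce a regularized extragradient method that evaluates the lower-level operator at a convex combination of two iterates. With $\OO(k)$ operator evaluations, its absolute optimality gap is $\OO(1/k)$ if $\M\le(3+\sqrt5)/2$, and $\OO(k^{-(\M-1)/(\M(\M-2))})$ otherwise. Its feasibility gap is $o(1/k)$ in both cases. A matching lower bound, valid for randomized methods, shows that this is the optimal dimension-free rate for the optimality gap for every $\M$.
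\end{abstract}

\section{Introduction}

Given a compact convex set $X\subset\R^n$ and monotone Lipschitz operators $F$ and $H$, we study the bilevel problem
\begin{equation}\tag{VIP($H$,$Q$)}
\text{find } x\in Q \text{ with } \inner{H(x)}{z-x}\ge0 \text{ for every } z\in Q,
\end{equation}
whose feasible set is
\begin{equation}\tag{VIP($F$,$X$)}
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0 \text{ for every } y\in X\}.
\end{equation}
In the typical application, $Q$ collects the Nash equilibria of a game and $H$ expresses a preference among them. A candidate $z\in X$ is judged by its feasibility and optimality gaps,
\[
\Gap_F(z)\coloneqq\max_{x\in X}\inner{F(x)}{z-x},\qquad
\Gap_H(z)\coloneqq\max_{x\in Q}\inner{H(x)}{z-x}.
\]

The standard methods apply the extragradient step of \citet{Kor76} to $F+\eta_kH$. With $\eta_k$ of order $k^{-b}$, $0<b<1$, \citet{SY25} bounded the two gaps from above by $\OO(k^{-b})$ and $\OO(k^{-(1-b)})$; see also \citet{DMSS25}. Outside $Q$ the optimality gap can be negative, so a bound from below is needed as well. It is usually derived from \emph{$\sigma$-weak sharpness of order $\M$}, which means that
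\begin{equation}\label{eq:ws}
\inner{F(x)}{y-x}\ge\sigma\dist(y,Q)^\M\qquad\text{for all } x\in Q,\ y\in X,
\end{equation}
where $\sigma>0$ and $\M\ge1$. \citet{CHF26} carried the inertial method of \citet{ACF25} over to Bregman distances. Under \eqref{eq:ws}, their main theorem gives, at an ergodic mean $\overline y_k$,
\begin{equation}\label{eq:old}
\Gap_F(\overline y_k)=\OO(k^{-b}),\qquad
-\OO(k^{-b/\M})\le\Gap_H(\overline y_k)\le\OO(k^{-(1-b)}).
\end{equation}
The best choice of $b$ yields $|\Gap_H(\overline y_k)|=\OO(k^{-1/(\M+1)})$.

Two recent papers do better. \citet{BCCH26} obtain $|\Gap_H|=\OO(k^{-(1-b)})$ under a summability condition that follows from \eqref{eq:ws} when $b>1-1/\M$. For $\M\ge2$, \citet{DSSS26} reach accuracy $\veps$ with $\OO(\veps^{-\M}\ln^{\M}(1/\veps))$ evaluations in a Bregman finite-sum setting. Both allow nonsmooth terms, which we do not consider. Neither rate exponent exceeds $1/\M$. For $\M=1$, the rate $\OO(1/k)$ is due to \citet{SY25}.

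These analyses use \eqref{eq:ws} as a growth condition. We also use that its left-hand side is \emph{affine} in $y$. If that side is small at a convex combination $z=(1-t)a+ty$ of two points of $X$, then $y$ itself must be near $Q$. We therefore run the extragradient method on $X\times X$ with the monotone operator
\[
(a,y)\mapsto\bigl((1-t)F(z),\ t\,(F(z)+\eta H(y))\bigr),\qquad z=(1-t)a+ty,
\]
and start $a$ at an accurate solution of the lower-level problem. The variable $y$ can still cross the whole of $X$, but the Lipschitz constant of $F$ with respect to $y$ is multiplied by the small number $t$. Evaluation at such contracted points is familiar from accelerated convex minimization; see, e.g., \citet{DN20}. Here there is no objective function, and the gain comes from \eqref{eq:ws}.

\medskip\noindent
\textbf{Main contributions.}
Put $\M_*\coloneqq(3+\sqrt5)/2\approx2.618$ and
\[
\beta\coloneqq\frac{\M-1}{\M(\M-2)}\quad(\M>2),\qquad
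\bar\beta\coloneqq\begin{cases}1,&1\le\M\le\M_*,\\ \beta,&\M\ge\M_*.\end{cases}
\]
All our rates assume \eqref{eq:ws}. They need no hypothesis on the problem beyond those behind \eqref{eq:old}.
\begin{itemize}
\item \textbf{Faster rates.} With $\OO(k)$ evaluations we obtain $|\Gap_H|=\OO(k^{-\bar\beta})$ and $\Gap_F=o(1/k)$ at the same point (Theorem~\ref{thm:main}). If $\sigma$ and $\M$ are unknown, the optimality rate costs an extra factor $\log^3k$ (Proposition~\ref{prop:adapt}).
\item \textbf{No trade-off between the two sides.} With $\OO(k\log\log k)$ evaluations we obtain $-\OO(k^{-\bar\beta})\le\Gap_H\le\OO(1/k)$ (Theorem~\ref{thm:both}). This improves both sides of the optimality estimate in \eqref{eq:old}, whatever $b$ is.
\item \textbf{A matching lower bound.} No deterministic or randomized method has a better dimension-free rate than $k^{-\bar\beta}$, even if it knows $X$ completely (Theorem~\ref{thm:lower}).
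\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\M=2$ & $\M=3$ & $\M=4$ & any $\M\ge\M_*$\\
\midrule
\citet{CHF26} & $3$ & $4$ & $5$ & $\M+1$\\
\citet{BCCH26,DSSS26} & $2$ & $3$ & $4$ & $\M$\\
This paper (upper and lower bound) & $1$ & $3/2$ & $8/3$ & $\M-1-\frac1{\M-1}$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\veps$ in the cost of $|\Gap_H|\le\veps$. The second row holds up to an arbitrarily small loss.}
\end{table}

\noindent
\textbf{Organization of the paper.}
The assumptions are collected in Section~\ref{sec:pre}, and the method is stated in Section~\ref{sec:alg}. We prove the upper bounds in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

\section{General notation and preliminaries}\label{sec:pre}

Let $\norm{\cdot}$ be any norm on $\R^n$, with dual norm $\norm{\cdot}_*$. Operator values are measured in the dual norm. We abbreviate $d(x)\coloneqq\dist(x,Q)$.

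\begin{assumption}\label{ass:prob}
The set $X$ is nonempty, compact and convex. The operators $F,H\colon X\to\R^n$ are monotone and Lipschitz, with constants $L_F,L_H>0$. Condition \eqref{eq:ws} holds, and $B>0$ satisfies $\norm{H(x)}_*\le B$ on $Q$.
\end{assumption}

It is classical that $Q$ is then nonempty, compact and convex. The functions $d$ and $\Gap_H$ are convex, and $\Gap_F\ge0$ on $X$. Moreover, $\Gap_H$ is $B$-Lipschitz and nonnegative on $Q$, so
\begin{equation}\label{eq:neg}
\Gap_H(y)\ge-B\,d(y).
\end{equation}

The Bregman distance of $h$ is $D_h(x,y)\coloneqq h(x)-h(y)-\inner{\nabla h(y)}{x-y}$, and we write
\[
\prox^h_\xi(v)\coloneqq\argmin_{x\in X}\{\inner{\xi}{x}+D_h(x,v)\}.
\]

\begin{assumption}\label{ass:prox}
\leavevmode
\begin{enumerate}
\item The function $\omega$ is Legendre and $1$-strongly convex, with $X\subseteq\dom\omega$. The point $x_0\in X\cap\interior(\dom\omega)$ and the number $R>0$ satisfy $D_\omega(x,x_0)\le R^2/2$ on $X$.
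\item The function $\psi\colon\R^n\to\R$ is differentiable and $1$-strongly convex, and $0\le\psi\le\frac{\nu^2}2\norm{\cdot}^2$ for some $\nu\ge1$. We put $\psi_c\coloneqq\psi(\cdot-c)$, so that $D_{\psi_c}(x,c)\le\frac{\nu^2}2\norm{x-c}^2$.
\end{enumerate}
\end{assumption}

\citet{CHF26} use the Euclidean norm, assume that projecting onto $X$ is cheap, and state their bounds through the Bregman diameter of $X$. When that diameter is finite, (a) holds after rescaling $\omega$, and (b) holds with $\psi=\frac12\norm{\cdot}^2$ and $\nu=1$. Both assumptions are in force until the end of Section~\ref{sec:conv}.

\begin{remark}\label{rem:order}
The diameter of $X$ is at most $2R$. Hence \eqref{eq:ws} implies weak sharpness of any order $\M'\ge\M$, with constant $\sigma(2R)^{\M-\M'}$. It also survives a decrease of $\sigma$. We may therefore assume, and do so below, that
\[
\M>2\qquad\text{and}\qquad\kappa\coloneqq\frac{L_F}{\sigma R^{\M-2}}\ge1.
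\]
\end{remark}

The next estimate is the basic inequality of mirror-prox \citep{Nem04}.

\begin{lemma}\label{lem:prox}
Let $h$ be $\omega$ or $\psi_c$, and let $v\in X\cap\interior(\dom h)$. Put $v'=\prox^h_\xi(v)$ and $v^+=\prox^h_\zeta(v)$. Then, for all $x\in X$,
\[
\inner{\zeta}{v'-x}\le D_h(x,v)-D_h(x,v^+)+\tfrac12\norm{\zeta-\xi}_*^2-\tfrac12\norm{v'-v}^2.
\]
\end{lemma}

\begin{proof}
For a strongly convex Legendre function, proximal points exist, are unique and lie in $X\cap\interior(\dom h)$ \citep[Section~3]{CHF26}. The three-point inequality \citep[Lemma~3.2]{CT93} gives
\begin{align*}
\inner{\zeta}{v^+-x}&\le D_h(x,v)-D_h(x,v^+)-D_h(v^+,v),\\
\inner{\xi}{v'-v^+}&\le D_h(v^+,v)-D_h(v^+,v')-D_h(v',v).
\end{align*}
Add these to $\inner{\zeta-\xi}{v'-v^+}\le\frac12\norm{\zeta-\xi}_*^2+D_h(v^+,v')$ and use $D_h(v',v)\ge\frac12\norm{v'-v}^2$.
\end{proof}

\section{The main algorithm}\label{sec:alg}

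We begin with a solver for the lower level alone. It is mirror-prox with a standard restart schedule; see \citet{RdA20} for minimization and \citet{SGDAT18} for variational inequalities. Fix $\lambda\coloneqq1/(2L_F)$. For $c\in X$, set $u_0=c$ and
\[
u_j'=\prox^{\psi_c}_{\lambda F(u_j)}(u_j),\qquad
u_{j+1}=\prox^{\psi_c}_{\lambda F(u_j')}(u_j),\qquad
\MP(c,N)\coloneqq\frac1N\sum_{j=0}^{N-1}u_j'.
\]
Let
\[
N(r)\coloneqq\left\lceil\frac{2^\M\nu^2L_F}{\sigma r^{\M-2}}\right\rceil .
\]
For $0<\rho\le r$, put $S=1+\lfloor\log_2(r/\rho)\rfloor$. We denote by $\Restart(c,r,\rho)$ the point obtained from $c$ by applying $\MP(\cdot,N(2^i\rho))$ for $i=S,S-1,\dots,1$ in turn.

Algorithm~\ref{alg:lift} is the new ingredient. For $t=1$ it reduces to the method of \citet{CHF26} with constant parameters and no inertia.

\begin{algorithm}[ht]
\caption{Lifted regularized extragradient method, $\LREG(c,t,\eta,k)$}\label{alg:lift}
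\begin{algorithmic}[1]
\Require $c\in X$, $t\in(0,1]$, $\eta>0$ and an integer $k\ge1$.
\State Set $a_0=c$, $K=tL_F+\eta L_H$ and $\gamma=1/(2K)$. Take $x_0$ from Assumption~\ref{ass:prox}.
\For{$j=0,\dots,k-1$}
\State With $z_j=(1-t)a_j+tx_j$, compute
\[
a_j'=\prox^{\psi_c}_{\lambda F(z_j)}(a_j),\qquad
y_j=\prox^\omega_{\gamma(F(z_j)+\eta H(x_j))}(x_j).
\]
\State With $z_j'=(1-t)a_j'+ty_j$, compute
\[
a_{j+1}=\prox^{\psi_c}_{\lambda F(z_j')}(a_j),\qquad
x_{j+1}=\prox^\omega_{\gamma(F(z_j')+\eta H(y_j))}(x_j).
\]
\EndFor
\State \Return $\overline y=\frac1k\sum_{j=0}^{k-1}y_j$.
\end{algorithmic}
\end{algorithm}

The complete method, Algorithm~\ref{alg:main}, solves the lower level, runs Algorithm~\ref{alg:lift}, and then moves the result closer to $Q$. For an integer $k\ge\kappa$ it uses
\begin{equation}\label{eq:par}
\rho_k\coloneqq R\Bigl(\frac\kappa k\Bigr)^{\frac1{\M-2}},\qquad
e_k\coloneqq\frac{L_HR^2}k,\qquad
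\Delta_k\coloneqq3\nu R\Bigl(\frac\kappa k\Bigr)^{\beta}+\frac{e_k}B,\qquad
\eta_k\coloneqq\frac{\sigma\Delta_k^{\M-1}}{3B}.
\end{equation}
Note that $L_F/(\sigma\rho_k^{\M-2})=k$. Also $\rho_k\le\min\{R,\Delta_k\}$, because $\beta<1/(\M-2)$.

\begin{algorithm}[ht]
\caption{The complete method}\label{alg:main}
\begin{algorithmic}[1]
\Require An integer $k\ge\kappa$.
\State $c=\Restart(x_0,R,\rho_k)$.
\State $\overline y=\LREG(c,\rho_k/R,\eta_k,k)$.
\State \Return $\widehat x_k=\Restart(\overline y,\min\{\Delta_k,2R\},\rho_k)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

We first analyze the two subroutines with arbitrary parameters, and then insert \eqref{eq:par}.

\subsection{General convergence properties}

\begin{lemma}\label{lem:mp}
Let $c\in X$, $r>0$, $N\ge N(r)$ and $c^+=\MP(c,N)$. Then:
\begin{enumerate}
\item $d(c^+)\le\frac12\max\{d(c),r\}$;
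\item $\norm{c^+-c}\le4\nu\,d(c)$;
\item if $d(c)\le r\le2R$, then $\Gap_F(c^+)\le4\sigma R(r/2)^{\M-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prox} and $\lambda L_F=1/2$, every $x\in X$ satisfies
\begin{equation}\label{eq:mpstep}
\lambda\inner{F(u_j')}{u_j'-x}\le D_{\psi_c}(x,u_j)-D_{\psi_c}(x,u_{j+1})-\tfrac38\norm{u_j'-u_j}^2.
\end{equation}
Summing over $j$ and using monotonicity, we get
\begin{equation}\label{eq:mpsum}
\inner{F(x)}{c^+-x}\le\phi(x)\coloneqq\frac1N\sum_{j=0}^{N-1}\inner{F(u_j')}{u_j'-x}\le\frac{\nu^2L_F\norm{x-c}^2}N.
\end{equation}
Let $x^*$ be a point of $Q$ nearest to $c$.

(a) By \eqref{eq:ws} and \eqref{eq:mpsum} at $x^*$, we have $d(c^+)^\M\le2^{-\M}r^{\M-2}d(c)^2$.

(b) At $x=x^*$ the left side of \eqref{eq:mpstep} is nonnegative. Hence
\[
\tfrac38\norm{u_j'-u_j}^2\le D_{\psi_c}(x^*,u_j)\le D_{\psi_c}(x^*,c)\le\tfrac12\nu^2d(c)^2.
\]
So $\norm{u_j'-u_j}\le2\nu d(c)$ and $\norm{u_j-x^*}\le\nu d(c)$. Thus $\norm{u_j'-c}\le4\nu d(c)$ for every $j$.

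(c) Let $x\in X$, $s=r/(2R)$ and $x_s=x^*+s(x-x^*)\in X$. Then $\norm{x_s-c}\le2r$. Since $\phi$ is affine and $\phi(x^*)\ge0$, we have $s\phi(x)\le\phi(x_s)\le4\nu^2L_Fr^2/N$. Therefore $\phi(x)\le8\nu^2L_FrR/N\le4\sigma R(r/2)^{\M-1}$.
\end{proof}

\begin{lemma}\label{lem:restart}
Let $k\ge\kappa$, $c\in X$ and $\max\{d(c),\rho_k\}\le r\le2R$. Then $\widehat c=\Restart(c,r,\rho_k)$ satisfies
\[
d(\widehat c)\le\rho_k,\qquad \Gap_F(\widehat c)\le4\sigma R\rho_k^{\M-1},\qquad\norm{\widehat c-c}\le16\nu r.
\]
It takes $\OO(k)$ iterations, with a constant depending only on $\M$ and $\nu$.
\end{lemma}

\begin{proof}
We have $r\le2^S\rho_k\le2r$. By Lemma~\ref{lem:mp}(a), the stage with index $i$ starts within $2^i\rho_k$ of $Q$ and ends within $2^{i-1}\rho_k$. Part (c), applied to the last stage, bounds the gap. By part (b), the total displacement is at most $4\nu\sum_{i=1}^S2^i\rho_k\le16\nu r$. The number of iterations is at most $S+2^\M\nu^2k\sum_{i\ge1}2^{-i(\M-2)}$, and $S\le2+(\log_2k)/(\M-2)$.
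\end{proof}

To a run of Algorithm~\ref{alg:lift} we attach the affine functions
\[
\Phi(z)\coloneqq\frac1k\sum_{j=0}^{k-1}\inner{F(z_j')}{z_j'-z},\qquad
\Psi(x)\coloneqq\frac1k\sum_{j=0}^{k-1}\inner{H(y_j)}{y_j-x}.
\]
By monotonicity, $\Phi\ge0$ on $Q$, and $\Psi(x)\ge\inner{H(x)}{\overline y-x}$ on $X$. The next result is the central estimate of the paper. The factor $t$ in $E$ is what the lifting gains.

\begin{proposition}\label{prop:key}
Let $\overline y=\LREG(c,t,\eta,k)$, where $d(c)\le tR$, and put $E\coloneqq2\nu^2tL_FR^2/k$. Then
\begin{align}
\sigma d(\overline y)^\M+\eta\Gap_H(\overline y)&\le E+\eta e_k,\label{eq:key}\\
\max_{x\in X}\{\Phi(x)+\eta\Psi(x)\}&\le E+\eta e_k.\label{eq:cert}
\end{align}
\end{proposition}

\begin{proof}
Let $a$ be a point of $Q$ nearest to $c$. Let $x\in X$ and $z=(1-t)a+tx$. For a fixed $j$, write $p=\norm{a_j'-a_j}$ and $q=\norm{y_j-x_j}$. Then
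\begin{align*}
\norm{F(z_j')-F(z_j)}_*&\le L_F\bigl((1-t)p+tq\bigr),\\
\norm{F(z_j')+\eta H(y_j)-F(z_j)-\eta H(x_j)}_*&\le(1-t)L_Fp+Kq.
\end{align*}
Apply Lemma~\ref{lem:prox} to the update of $a_j$ with weight $(1-t)/\lambda$, and to the update of $x_j$ with weight $t/\gamma$. The sum is
\begin{align*}
\inner{F(z_j')}{z_j'-z}+t\eta\inner{H(y_j)}{y_j-x}
&\le2(1-t)L_F\bigl[D_{\psi_c}(a,a_j)-D_{\psi_c}(a,a_{j+1})\bigr]\\
&\quad+2tK\bigl[D_\omega(x,x_j)-D_\omega(x,x_{j+1})\bigr]+T_1+T_2,
\end{align*}
where, using $tL_F\le K$,
\begin{align*}
T_1&=(1-t)\Bigl[\frac{L_F}4\bigl((1-t)p+tq\bigr)^2-L_Fp^2\Bigr]\le-\frac{(1-t)L_F}2p^2+\frac{tK}2q^2,\\
T_2&=t\Bigl[\frac1{4K}\bigl((1-t)L_Fp+Kq\bigr)^2-Kq^2\Bigr]\le\frac{(1-t)L_F}2p^2-\frac{tK}2q^2.
\end{align*}
Thus $T_1+T_2\le0$. Averaging over $j$ and using $\norm{a-c}\le tR$, we obtain
\begin{equation}\label{eq:joint}
\Phi(z)+t\eta\Psi(x)\le\frac{\nu^2L_Ft^2R^2+tKR^2}k\le t(E+\eta e_k).
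\end{equation}
Since $\Phi(z)=(1-t)\Phi(a)+t\Phi(x)\ge t\Phi(x)$, this proves \eqref{eq:cert}.

Now let $x\in Q$. Then $z\in Q$ by convexity. Monotonicity and two applications of \eqref{eq:ws} at $z$ give
\[
\Phi(z)\ge\frac1k\sum_{j=0}^{k-1}\inner{F(z)}{z_j'-z}
=(1-t)\inner{F(z)}{\overline a-z}+t\inner{F(z)}{\overline y-z}\ge t\sigma d(\overline y)^\M,
\]
where $\overline a\in X$ is the mean of the $a_j'$. Insert this and $\Psi(x)\ge\inner{H(x)}{\overline y-x}$ into \eqref{eq:joint}. Dividing by $t$ and maximizing over $x\in Q$ proves \eqref{eq:key}.
\end{proof}

\subsection{Iteration complexity of Algorithm~\ref{alg:main} and two variants}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:prob} and~\ref{ass:prox} hold, normalized as in Remark~\ref{rem:order}, and let $k\ge\kappa$. Algorithm~\ref{alg:main} uses $\OO(k)$ operator evaluations and proximal steps, with a constant depending only on $\M$ and $\nu$. Its output satisfies the following.
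\begin{description}
\item[(a) Feasibility:]
\[
d(\widehat x_k)\le R\Bigl(\frac\kappa k\Bigr)^{\frac1{\M-2}},\qquad
0\le\Gap_F(\widehat x_k)\le\frac{4L_FR^2}k\Bigl(\frac\kappa k\Bigr)^{\frac1{\M-2}}.
\]
\item[(b) Optimality:]
\[
-BR\Bigl(\frac\kappa k\Bigr)^{\frac1{\M-2}}\le\Gap_H(\widehat x_k)\le
54\nu^2BR\Bigl(\frac\kappa k\Bigr)^{\frac{\M-1}{\M(\M-2)}}+\frac{18\nu L_HR^2}k.
\]
\end{description}
\end{theorem}

\begin{proof}
Since $d(x_0)\le R$, Lemma~\ref{lem:restart} gives $d(c)\le\rho_k$. So Proposition~\ref{prop:key} applies with $t=\rho_k/R$. As $(3\nu)^\M\ge6\nu^2$,
\[
E=2\nu^2\sigma R\rho_k^{\M-1}=2\nu^2\sigma\bigl(R(\kappa/k)^\beta\bigr)^\M\le\tfrac13\sigma\Delta_k^\M.
\]
For later use, put $y^{(i)}=\LREG(c,t,2^i\eta_k,k)$ and $q_i=d(y^{(i)})/\Delta_k$ for integers $i\ge0$. Dividing \eqref{eq:key} by $\eta=2^i\eta_k$ yields
\begin{equation}\label{eq:scaled}
\Gap_H(y^{(i)})\le e_k+2^{-i}B\Delta_k\bigl(1-3q_i^\M\bigr).
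\end{equation}

The algorithm computes $\overline y=y^{(0)}$. By \eqref{eq:neg}, \eqref{eq:scaled} and $e_k\le B\Delta_k$, we have $3q_0^\M\le2+q_0$, and hence $q_0\le1$. Therefore
\[
d(\overline y)\le\min\{\Delta_k,2R\}\qquad\text{and}\qquad\Gap_H(\overline y)\le2B\Delta_k.
\]
Lemma~\ref{lem:restart} now gives (a), the operation count, and $\norm{\widehat x_k-\overline y}\le16\nu\Delta_k$. Since $\Gap_H$ is $B$-Lipschitz, $\Gap_H(\widehat x_k)\le18\nu B\Delta_k$. This is the upper bound in (b). The lower bound follows from (a) and \eqref{eq:neg}.
\end{proof}

\begin{corollary}
For fixed problem data with any order $\M\ge1$, a point $x\in X$ with
\[
|\Gap_H(x)|\le\veps,\qquad\Gap_F(x)\le\veps,\qquad d(x)\le\veps
\]
can be found with $\OO(1/\veps)$ evaluations if $\M\le\M_*$, and with $\OO(\veps^{-\M(\M-2)/(\M-1)})$ evaluations if $\M\ge\M_*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the order $\max\{\M,\M_*\}$, as Remark~\ref{rem:order} permits. Note that $\beta=1$ at $\M_*$ and $\beta<1$ beyond it.
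\end{proof}

The term $-3q_i^\M$ in \eqref{eq:scaled} shows that points far from $Q$ have a small optimality gap. A search over $i$ turns this into an upper bound of order $1/k$ for every $\M$.

\begin{theorem}\label{thm:both}
In the setting of Theorem~\ref{thm:main}, let $I\coloneqq\lceil\log_2(B\Delta_k/e_k)\rceil\ge1$. With $\OO(k\log(1+I))$ evaluations and proximal steps, one can compute $\widetilde x_k\in X$ such that
\[
d(\widetilde x_k)\le16\nu\Delta_k\qquad\text{and}\qquad-16\nu B\Delta_k\le\Gap_H(\widetilde x_k)\le\frac{2L_HR^2}k.
\]
For fixed data, $\Delta_k=\OO(k^{-\bar\beta})$ and the cost is $\OO(k\log\log k)$.
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. The number
\[
\mu_i\coloneqq\norm{y^{(i)}-\MP(y^{(i)},N(\Delta_k))}
\]
costs $\OO(k)$ evaluations, since $\Delta_k\ge\rho_k$. Lemma~\ref{lem:mp}(a) gives $d(y^{(i)})\le\mu_i+\frac12\max\{d(y^{(i)}),\Delta_k\}$. Together with Lemma~\ref{lem:mp}(b), this shows that
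\begin{equation}\label{eq:est}
\frac{\mu_i}{4\nu}\le d(y^{(i)})\le\max\{2\mu_i,\Delta_k\}.
\end{equation}
Call $i$ \emph{near} if $\mu_i\le4\nu\Delta_k$, and \emph{far} otherwise. A near index has $d(y^{(i)})\le8\nu\Delta_k$. The index $0$ is near because $q_0\le1$.

If $I$ is near, take $\widetilde x_k=y^{(I)}$. Then $\Gap_H(\widetilde x_k)\le2e_k$ by \eqref{eq:scaled}.

If $I$ is far, bisection on $\{0,\dots,I\}$, keeping a near left end and a far right end, finds a near $i$ such that $i+1$ is far. This takes at most $\lceil\log_2I\rceil$ further trials. Put
\[
\alpha=4\nu\Delta_k/\mu_{i+1}\in(0,1),\qquad\widetilde x_k=(1-\alpha)y^{(i)}+\alpha y^{(i+1)}.
\]
By \eqref{eq:est}, $\alpha q_{i+1}\ge1$, so $q_{i+1}>1$ and $\alpha q_{i+1}^\M\ge1$. Convexity, \eqref{eq:scaled} and \eqref{eq:est} give
\begin{gather*}
\Gap_H(\widetilde x_k)\le e_k+2^{-i}B\Delta_k\bigl(1-\tfrac\alpha2-\tfrac32\alpha q_{i+1}^\M\bigr)\le e_k,\\
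d(\widetilde x_k)\le8\nu\Delta_k+2\alpha\mu_{i+1}=16\nu\Delta_k.
\end{gather*}
In both cases \eqref{eq:neg} supplies the lower bound. Finally, $B\Delta_k/e_k\le1+3\nu Bk/(L_HR)$, so $I=\OO(\log k)$.
\end{proof}

The parameters \eqref{eq:par} involve $\sigma$ and $\M$. As in \citet{RdA20}, a logarithmic grid removes this dependence. We cannot evaluate $\Gap_H$, so we compare the candidates through \eqref{eq:cert}.

For $k\ge2$, let $S=\lceil2\log_2k\rceil$, let $P$ be the $S$-fold composition of $\MP(\cdot,k)$, and put $c=P(x_0)$. For each pair $t,\eta\in\{1,\frac12,\dots,2^{-S}\}$, compute $\overline y=\LREG(c,t,\eta,k)$ and the score
\[
U\coloneqq\max_{x\in X}\{\Psi(x)+\Phi(x)/\eta\}+B\norm{P(\overline y)-\overline y}.
\]
Return $P(\overline y)$ for a pair with the least score.

\begin{proposition}\label{prop:adapt}
This procedure uses neither $\sigma$ nor $\M$. It needs $\OO(k\log^3k)$ evaluations and $\OO(\log^2k)$ linear maximizations over $X$. For fixed data with any order $\M\ge1$, its output satisfies $|\Gap_H|+d=\OO(k^{-\bar\beta})$.
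\end{proposition}

\begin{proof}
The counts are immediate. By Remark~\ref{rem:order} we may assume $\M\ge\M_*$. Then $\bar\beta=\beta\le1$, and both $1/(\M-2)$ and $\beta(\M-1)=1+\frac1{\M(\M-2)}$ are less than $2$.

Let $k$ be large and $r=(2^\M\nu^2L_F/(\sigma k))^{1/(\M-2)}$. Then $N(r)=k$ and $2R\cdot2^{-S}\le r\le R$. By Lemma~\ref{lem:mp}(a), $i$ applications of $\MP(\cdot,k)$ bring any $y\in X$ within $\max\{2^{-i}d(y),r\}$ of $Q$. With Lemma~\ref{lem:mp}(b), this gives
\[
d(P(y))\le r,\qquad\norm{P(y)-y}\le4\nu\bigl(2d(y)+Sr\bigr).
\]
Here $Sr=\OO(k^{-\beta})$, since $\beta<1/(\M-2)$. As $\Phi\ge0$ on $Q$, every candidate satisfies $-Br\le\Gap_H(P(\overline y))\le U$. It remains to exhibit one pair with $U=\OO(k^{-\beta})$.

The grid contains some $t\in[r/R,2r/R]$, and some $\eta$ within a factor $2$ of $k^{-\beta(\M-1)}$. For this pair, Proposition~\ref{prop:key} applies with $E=\OO(k^{-\beta\M})$. By \eqref{eq:key} and \eqref{eq:neg},
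\[
\sigma d(\overline y)^\M\le E+\eta e_k+\eta Bd(\overline y),
\]
so $d(\overline y)=\OO(k^{-\beta})$. By \eqref{eq:cert}, $U\le E/\eta+e_k+4\nu B(2d(\overline y)+Sr)=\OO(k^{-\beta})$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section the norm is Euclidean, and the symbols used for iterates and parameters above are reassigned. For $\sigma\in(0,1]$, let $\mathcal C(\sigma,\M)$ be the class of problems, in any dimension, that satisfy Assumption~\ref{ass:prob} with $L_F=L_H=B=1$ and have $\operatorname{diam}X\le3$.

A \emph{$k$-query method} is given $X$, $\sigma$ and $\M$. It adaptively asks for $(F(x),H(x))$ at $k$ points $x\in X$, and returns $\widehat x\in X$. Each point may be any measurable function of the earlier answers and of a random seed.

\begin{theorem}\label{thm:lower}
For each $\M\ge1$ there is $c_\M>0$ with the following property. Let $\sigma\in(0,1]$ and $k\ge1/\sigma$, and fix a $k$-query method. Then each of the following inequalities holds for some problem in $\mathcal C(\sigma,\M)$:
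\begin{enumerate}
\item $\mathbb E\Gap_H(\widehat x)\ge c_\M/k$;
\item $\mathbb E\,d(\widehat x)\ge c_\M(\sigma k)^{-1/(\M-2)}$, if $\M>2$;
\item $\mathbb E|\Gap_H(\widehat x)|\ge c_\M\bigl(1/k+(\sigma k)^{-\beta}\bigr)$, if $\M>2$.
\end{enumerate}
\end{theorem}

For $\M>2$, Theorem~\ref{thm:main} applies to this class with $\omega=\psi=\frac12\norm{\cdot}^2$ and $R=3$. Using the smaller sharpness constant $3^{2-\M}\sigma$ gives $\kappa=1/\sigma$. Its bounds on $d$ and $|\Gap_H|$ are therefore optimal in both $k$ and $\sigma$. For $\M\le2$, part (a) matches the rate $\OO(1/k)$.

The order $1/k$ in (a) is the familiar single-level barrier; see \citet{OX21}. The main point is (c). As in \citet{Nem94} and \citet{WS16}, each query will uncover only one link of a hidden chain. Indistinguishable instances with different optimal values were used by \citet{ZCXZ24} for simple bilevel minimization without sharpness. The difficulty here is to keep \eqref{eq:ws}, which forces $F(x)$ to reveal all of $Q$ at every $x\in Q$.

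\subsection{Two auxiliary operators}

For $\xi\in\R^i$, let $\Lambda^i(\xi)$ be the solution of the variational inequality on the unit simplex of $\R^i$ with operator $p\mapsto\xi+Cp$, where $(Cp)_j=p_1+\dots+p_j$. The solution exists and is unique, because $\inner{Ch}h=\frac12\norm h^2+\frac12(\sum_jh_j)^2$.

\begin{lemma}\label{lem:lambda}
\leavevmode
\begin{enumerate}
\item The map $-\Lambda^m$ is monotone and $2$-Lipschitz.
\item If $\xi_j\ge\xi_i$ for all $j>i$, then $\Lambda^m(\xi)=(\Lambda^i(\xi_1,\dots,\xi_i),0,\dots,0)$.
\item If $\xi_j\ge\xi_m+1$ for all $j<m$, then $\Lambda^m(\xi)=(0,\dots,0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\Lambda^m(\xi)$ and $p'=\Lambda^m(\xi')$. Adding their variational inequalities gives $-\inner{\xi-\xi'}{p-p'}\ge\frac12\norm{p-p'}^2$, which proves (a).

A point $p$ of the simplex is the solution exactly when every index in its support minimizes $\xi_j+(Cp)_j$. For the vector in (b), this quantity equals $\xi_j+1$ for all $j\ge i$. So the added indices do not lower the minimum, and the criterion holds. For the vector in (c), the quantity is $\xi_j$ for $j<m$ and $\xi_m+1$ for $j=m$.
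\end{proof}

For $\gamma>0$ and $a,b\ge0$, write $q=a+b-\gamma$ and define
\[
G(a,b)\coloneqq\begin{cases}
(0,0),&q\le0,\\
(q,q),&0\le q\le a/3,\\
(q,4q-a),&a/3\le q\le a/2,\\
(\gamma-b,a),&q\ge a/2.
\end{cases}
\]

\begin{lemma}\label{lem:G}
The map $G$ is monotone and $6$-Lipschitz on $\R_+^2$.
\end{lemma}

\begin{proof}
The formulas agree where the regions meet. Their Jacobians are
\[
0,\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\3&4\end{pmatrix},\qquad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Each has norm below $6$, and the quadratic forms are $0$, $(h_1+h_2)^2$, $(h_1+2h_2)^2$ and $0$. Any segment splits into finitely many pieces, each inside one region. Summing over the pieces proves both claims.
\end{proof}

\subsection{The hard instances}

Let $m=2(k+1)$ and $\rho,\veps\in(0,1]$. Consider the complete rooted tree of depth $m$ in which each inner node has $J=\lceil6m^2/\rho\rceil$ children. We identify a leaf with the edge entering it. For a leaf $\ell$, let $p_\ell$ be the vector, indexed by the edges, that equals $m^{-1/2}$ on the path to $\ell$ and $0$ elsewhere. Let $T$ be the convex hull of these unit vectors, and put $f_e(v)\coloneqq\sqrt m\,v_e$. For $v\in T$, the numbers $f_e(v)$ form a unit flow from the root to the leaves, and $v=\sum_\ell f_\ell(v)p_\ell$.

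The feasible set is the polytope
\[
X\coloneqq\Bigl\{x=(u,v,w,s)\Bigm|u\in\rho T,\ v\in T,\ 0\le w_\ell\le\veps f_\ell(v)\text{ for all leaves }\ell,\ s=\sum_\ell w_\ell\Bigr\}.
\]
Its squared diameter is at most $2\rho^2+2+3\veps^2\le7$.

The hidden data are a leaf $\theta$ and a bit $\chi\in\{0,1\}$. We admit $\chi=1$ only when $\veps\ge1/m$. For $j=1,\dots,m$, let $f_j$ stand for $f_e$, where $e$ is the $j$th edge on the path to $\theta$. Thus $1\ge f_1\ge\dots\ge f_m\ge0$ on $T$. With $c_j=3$ for $j<m$ and $c_m=1$, define the affine functions
\[
\xi_j(x)=\frac{f_j(v)+c_jf_j(u)}\rho+\frac jm,\qquad
a(x)=\frac2m\sum_{j>m/2}f_j(u),\qquad
b(x)=\frac1m\Bigl(f_m(v)-\frac{\chi w_\theta}\veps\Bigr).
\]
On $X$ we have $0\le f_m(u)\le a(x)\le\rho$ and $0\le b(x)\le1$. Put $r=\rho/(32m)$, take $\gamma=\rho/(2m)$ in the definition of $G=(G_1,G_2)$, and let
\begin{equation}\label{eq:hard}
V(x)\coloneqq-r\rho\sum_{j=1}^m\Lambda^m_j(\xi(x))\nabla\xi_j+\frac1{32}\bigl(G_1\nabla a+G_2\nabla b\bigr)+\frac r\veps\nabla s,
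\end{equation}
where $G$ is evaluated at $(a(x),b(x))$. Finally, let
\[
Q^\circ\coloneqq\{x\in X\mid u=\rho p_\theta,\ s=\chi w_\theta\}.
\]

\begin{lemma}\label{lem:inst}
The operator $V$ is monotone and $1$-Lipschitz on $X$, and $Q^\circ$ is the solution set of its variational inequality. For $x\in Q^\circ$ and $x'\in X$,
\begin{equation}\label{eq:growth}
\inner{V(x)}{x'-x}\ge\frac r2\bigl(\rho-f_m(u')\bigr)+\frac r\veps(s'-\chi w_\theta').
\end{equation}
If $2^{\M+6}\sigma m\rho^{\M-2}\le1$ and $\veps^\M\le\rho^{\M-1}$, then $F=V$ satisfies \eqref{eq:ws}.
\end{lemma}

\begin{proof}
The vectors $\nabla\xi_j$ are mutually orthogonal, with squared norms at most $10m/\rho^2$. By Lemma~\ref{lem:lambda}(a), the first term of \eqref{eq:hard} is monotone, with Lipschitz constant $20rm/\rho=20/32$. The vectors $\nabla a$ and $\nabla b$ are orthogonal, with $\norm{\nabla a}^2=2$ and $\norm{\nabla b}^2=(m+\chi/\veps^2)/m^2\le2$. By Lemma~\ref{lem:G}, the second term is monotone, with Lipschitz constant $12/32$. The third term is constant.

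Let $x\in Q^\circ$, so that $f_j(u)=\rho$ for all $j$. For $j<m$,
\[
\xi_j(x)\ge f_m(v)/\rho+3=\xi_m(x)+1.
\]
Hence $\Lambda^m(\xi(x))=(0,\dots,0,1)$. Also $a(x)=\rho\ge2\gamma$, so $G=(\gamma-b(x),\rho)$. The $v$-components of the first two terms of \eqref{eq:hard} cancel, and
\[
\inner{V(x)}{x'-x}=r\bigl(\rho-f_m(u')\bigr)-\frac{\gamma-b(x)}{32}\bigl(\rho-a(x')\bigr)+\frac r\veps(s'-\chi w_\theta').
\]
Since $(\gamma-b(x))/32\le r/2$ and $0\le\rho-a(x')\le\rho-f_m(u')$, we obtain \eqref{eq:growth}.

Put $A=1-f_m(u')/\rho$ and $W=(s'-\chi w_\theta')/\veps$. Both lie in $[0,1]$, and the right side of \eqref{eq:growth} is $\frac r2\rho A+rW$. It is nonnegative, so every point of $Q^\circ$ is a solution. Conversely, if $x'$ is a solution, monotonicity gives $\inner{V(x)}{x'-x}\le0$. Then $A=W=0$, that is, $x'\in Q^\circ$.

Any $x'\in X$ can be moved into $Q^\circ$ as follows. Replace $u'$ by $\rho p_\theta$, which moves it by at most $\sqrt2\rho A$. Set every $w'_\ell$ to zero, except $w'_\theta$ when $\chi=1$, and update $s'$. This moves $(w',s')$ by at most $\sqrt2\veps W$. Therefore $\dist(x',Q^\circ)\le2\max\{\rho A,\veps W\}$. Under the stated conditions,
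\[
\sigma\dist(x',Q^\circ)^\M\le2^\M\sigma\rho^{\M-1}\max\{\rho A,W\}\le\frac r2\max\{\rho A,W\}.
\]
By \eqref{eq:growth}, this proves \eqref{eq:ws}.
\end{proof}

\begin{lemma}\label{lem:hide}
Fix a deterministic method that knows $X$ and makes $k$ queries to $V$. For at least half of the leaves $\theta$, its output $\widehat x$ is the same for all admissible $\chi$ and satisfies $a(\widehat x)\le\rho/12$.
\end{lemma}

\begin{proof}
For $i\le m/2$, call $x\in X$ \emph{$i$-blind} if $f_i(u)+f_i(v)\le\rho/(3m)$. At such a point,
\[
\xi_i(x)\le\frac{i+1}m\le\xi_j(x)\quad(j>i),\qquad a(x)+b(x)\le f_i(u)+f_i(v)\le\gamma.
\]
So $G$ vanishes, and Lemma~\ref{lem:lambda}(b) shows that $V(x)$ equals
\[
V^i(x)\coloneqq-r\rho\sum_{j=1}^i\Lambda^i_j\bigl(\xi_1(x),\dots,\xi_i(x)\bigr)\nabla\xi_j+\frac r\veps\nabla s.
\]
The map $V^i$ depends only on the first $i$ edges of the path, and not on $\chi$.

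Draw $\theta$ uniformly, and run the method with its $i$th query $x^i$ answered by $V^i(x^i)$. Denote the output by $x^{k+1}$. Each $x^i$ is determined by the first $i-1$ edges. Given these, the $i$th edge is uniform among $J$ edges, over which $f_e(u^i)+f_e(v^i)$ sums to at most $2$. By Markov's inequality, $x^i$ fails to be $i$-blind with probability at most $6m/(J\rho)\le1/m$.

Since $k+1=m/2$, with probability at least $1/2$ every $x^i$ is $i$-blind. In that case, by induction on $i$, this run coincides with the true run for each admissible $\chi$. Moreover, $a(x^{k+1})\le\rho/(3m)\le\rho/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw $\theta$ uniformly and apply Lemma~\ref{lem:hide} for each value of the random seed. The set $X$ does not depend on $\theta$ or $\chi$. A bound on the average over the instances then holds for at least one of them.

(a) Take $\rho=\veps=1$, $\chi=0$, $F=0$ and $H=V$. Then $Q=X$, so \eqref{eq:ws} is trivial and $\Gap_H\ge0$ on $X$. The three terms of \eqref{eq:hard} have norms at most $2/32$, $12/32$ and $1/32$, so $B=1$ is valid. On the event of Lemma~\ref{lem:hide}, we have $f_m(\widehat u)\le1/12$, and \eqref{eq:growth} gives $\Gap_H(\widehat x)\ge r/4$. The expected gap is at least $1/(256m)$.

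For (b) and (c), take $F=V$, the constant operator $H=-\nabla s$, and
\[
\rho=(2^{\M+6}\sigma m)^{-1/(\M-2)},\qquad\veps=\rho^{1-1/\M}=(2^{\M+6}\sigma m)^{-\beta}.
\]
Both numbers are at most $1$, since $\sigma m\ge1$. By Lemma~\ref{lem:inst}, these problems belong to $\mathcal C(\sigma,\M)$ and have $Q=Q^\circ$.

(b) Take $\chi=0$. We have $a=\rho$ on $Q$ and $\norm{\nabla a}=\sqrt2$. On the event of Lemma~\ref{lem:hide}, it follows that $d(\widehat x)\ge(\rho-a(\widehat x))/\sqrt2\ge\rho/2$. The expected distance is at least $\rho/4$.

(c) If $\veps<1/m$, the claim follows from (a). Otherwise both values of $\chi$ are admissible, and we draw $\chi$ uniformly. The maximum of $s$ on $Q$ is $\chi\veps$, so
\[
\Gap_H(\widehat x)=\chi\veps-\widehat s.
\]
On the event of Lemma~\ref{lem:hide}, $\widehat s$ does not depend on $\chi$, and $|\widehat s|+|\veps-\widehat s|\ge\veps$. Hence the expected absolute gap is at least $\veps/4\ge(\veps+1/m)/8$.

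Since $m\le4k$, all three claims follow.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under weak sharpness of order $\M$, the optimal dimension-free rate for the absolute optimality gap is $1/k$ up to $\M=(3+\sqrt5)/2$, and $k^{-(\M-1)/(\M(\M-2))}$ beyond that order. It is attained without inertia, by combining restarts with a regularized extragradient method on two copies of $X$.

Three questions remain open. We do not know whether the factor $\log\log k$ in Theorem~\ref{thm:both} is needed, or whether the rate for $\Gap_F$ in Theorem~\ref{thm:main} is optimal. Finally, the dimension of our hard instances is at least exponential in $k$, and it would be useful to have instances of polynomial dimension.

\end{document}
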